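\documentclass[12pt, oneside, leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm}
\usepackage{amssymb,latexsym}
\usepackage[a4paper,scale={0.7,0.8}]{geometry}
\usepackage{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\setenumerate{label={(\arabic*)},nolistsep}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\begin{document}
\baselineskip=16pt
\title{Dispersive ordering of the moment estimator of the gamma shape
parameter for every sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The moment estimator of the gamma shape parameter is known to be dispersively
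increasing for samples of size two. For every sample size $n\geq3$ it is shown
to have this property above a positive and finite threshold $\alpha_n^*$.
The threshold satisfies $\alpha_n^*\sim\kappa n^4$ with an explicit constant
$\kappa$. The dispersive order cannot be replaced here by the star order.
\end{abstract}

\section{Introduction and preliminaries}

Gamma laws are a standard model for positive skewed data, such as lifetimes
and precipitation totals. Let $X_1,\dots,X_n$ be independent with density
$$
\frac{x^{\alpha-1}e^{-x/\lambda}}{\Gamma(\alpha)\lambda^\alpha},\qquad x>0.
$$
The method of moments estimates the shape $\alpha>0$ by
$$
\hat\alpha=\frac{\bar X^2}{S^2},\qquad\textrm{where}\quad
\bar X=\frac1n\sum X_i,\quad S^2=\frac1n\sum(X_i-\bar X)^2 .
$$
The law of $\hat\alpha$ does not depend on the scale, so we take $\lambda=1$.
Write $F_\alpha$ for the distribution function of $\hat\alpha$ and $Q_\alpha$
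for its quantile function. Let $\hat\alpha_1$ and $\hat\alpha_2$ be the
estimators under shapes $\alpha_1<\alpha_2$. Then
$\hat\alpha_1\leq_{\textup{disp}}\hat\alpha_2$ means that
$Q_{\alpha_2}-Q_{\alpha_1}$ is nondecreasing on $(0,1)$, and
$\hat\alpha_1\leq_{*}\hat\alpha_2$ means that $Q_{\alpha_2}/Q_{\alpha_1}$ is
nondecreasing; see Shaked and Shanthikumar \cite{ss}. We call $\hat\alpha$
dispersively increasing, or star increasing, on an interval if the
corresponding relation holds for all $\alpha_1<\alpha_2$ in it. Intervals are
always of positive length.

Our starting point is Theorem 3 of Nowak \cite{nowak}.

\begin{thm}[Nowak]\label{thm:nowak}
If $n=2$, then $\hat\alpha$ is dispersively increasing on $(0,\infty)$.
\end{thm}

Its proof uses the beta law of $1/\hat\alpha$. For larger $n$ the law is much
less tractable (series for it are given by Royen \cite{royen}), and
\cite[Remark 1]{nowak} reports numerical evidence that the order fails for
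$n=3$, $\alpha_1=1/5$, $\alpha_2=1/4$. Monotonicity in the usual stochastic
order holds for all $n$, see \cite[Theorem 1]{nowak}. Results of that kind for
general families were obtained by Arendarczyk, Kozubowski and Panorska
\cite{akp} and by Lando, Arab and Oliveira \cite{lao}. We know of no earlier
theorem on the dispersive order for any $n\geq3$.

Let $z_0\approx0.5336$ be the unique root in $(0,1)$ of
$2z+3(1-z)\log(1-z)=0$, and put
$$
\kappa=\frac{z_0^7}{13824\,(1-z_0)^4}\approx1.88\cdot10^{-5}.
$$
Our main result extends Theorem \ref{thm:nowak} to all sample sizes, on a
half-line which is asymptotically the largest possible.

\begin{thm}\label{thm:main}
Let $n\geq3$ and $0<\varepsilon<1$.
\begin{enumerate}
\item There is an absolute constant $C_0$ such that $\hat\alpha$ is
dispersively increasing on $[C_0n^4,\infty)$.
\item For $n\geq n_0(\varepsilon)$ it is dispersively increasing on
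$[(1+\varepsilon)\kappa n^4,\infty)$.
\item There is $C_\varepsilon$, depending only on $\varepsilon$, such that it
is dispersively increasing on no subinterval of
$[C_\varepsilon n,(1-\varepsilon)\kappa n^4]$.
\end{enumerate}
\end{thm}

The exponent $4$ has the following origin. Conditionally on a sufficiently
small value of $\hat\alpha$, one observation carries a positive fraction of the
sample variance. (For $\alpha=1$ this localization was studied by Chatterjee
\cite{chatterjee}.) Localization sets in abruptly, and it changes the speed at
which a quantile moves with $\alpha$. The order survives only if this change
is small enough. We shall express the order as a differential inequality, treat
small and large values of $S/\bar X$ in Propositions \ref{prop:small} and
\ref{prop:large}, and measure the abruptness in Lemma \ref{lem:transition}.

We begin with the distribution of $\hat\alpha$. Let $n\geq 3$, $d=n-1$ and
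$\beta=\alpha-1$. Until the end of the proof of Theorem \ref{thm:main} we
assume $\beta\geq10$. In Propositions \ref{prop:small}, \ref{prop:large} and
Lemma \ref{lem:var}, including their proofs, the constants in $O(\cdot)$ are
absolute. Put $H=\{y\in\mathbb R^n:\sum y_i=0\}$, write $x_i=1+y_i$, and let
$\Omega=\{y\in H:\min x_i>0\}$. The vector $Y=(X_i/\bar X-1)_{i\leq n}$ is an
affine image of a Dirichlet vector. Its density on $\Omega$ is proportional to
$\prod x_i^\beta=e^{-\beta V}$, where
$$
V=\sum(y_i-\log x_i).
$$
Moreover $\hat\alpha=n/R^2$, where $R=|Y|$ takes values in $(0,\bar r)$,
$\bar r=\sqrt{nd}$.

Write $y=r\theta$ with $|\theta|=1$, and let $\sigma$ be the uniform
probability on the unit sphere of $H$. The density of $R$ is $q(r)/r$, where
$q(r)$ is proportional to $r^d\int e^{-\beta V(r\theta)}d\sigma(\theta)$ and
the integrand is zero outside $\Omega$. A subscript $r$ denotes conditioning on
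$R=r$. Let $\D=r\,\partial/\partial r$ and
$$
U=\D V=\sum\frac{y_i^2}{x_i}=\sum\frac1{x_i}-n,\qquad
W=\D U=U+\sum\frac{y_i^2}{x_i^2}.
$$
Differentiation under the integral gives
\begin{equation}\label{eq:diff}
\D q=(d-\beta\E_rU)q,\qquad \D\E_rf=\E_r\D f-\beta\Cov_r(f,U).
\end{equation}
All functions $f$ and vector fields used below, and their first derivatives,
grow at most like $(\min x_i)^{-3}$ near $\partial\Omega$. Since $\beta\geq10$,
this boundary contributes nothing to (\ref{eq:diff}) or to integrations by
parts. Finally, define
$$
\Psi(r)=\frac{2\alpha}{q(r)}\,\E[V-\E V;\,R>r],\qquad 0<r<\bar r .
$$

\begin{lem}\label{lem:crit}
The estimator $\hat\alpha$ is dispersively increasing on an interval contained
in $[11,\infty)$ if and only if
\begin{equation}\label{eq:crit}
\D\Psi(r)\leq2\Psi(r)
\end{equation}
for all $r\in(0,\bar r)$ and all $\alpha$ in this interval. For the star order
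the same holds with (\ref{eq:crit}) replaced by $\D\Psi(r)\leq0$.
\end{lem}

\begin{proof}
We have $Q_\alpha(p)=n/r^2$, where $r$ solves $\PP(R>r)=p$. Since
$\partial_\alpha\PP(R>r)=-\E[V-\E V;R>r]$ and $\D\PP(R>r)=-q(r)<0$, implicit
differentiation yields
$$
\partial_\alpha\log Q_\alpha(p)=\frac{\Psi(r)}{\alpha},\qquad
\partial_\alpha Q_\alpha(p)=\frac{n\Psi(r)}{\alpha r^2}.
$$
Star and dispersive monotonicity on an interval say, respectively, that the
first and the second derivative displayed here is nondecreasing in $p$ for each
$\alpha$. As $r$ decreases in $p$, the lemma follows.
\end{proof}

The next lemma rests on an integration by parts of Stein's type.

\begin{lem}\label{lem:parts}
We have $\mu:=\E R^2=d/(\alpha+1/n)$, $\E V\leq n/\beta$ and
\begin{equation}\label{eq:N}
N(r):=\E[R^2-\mu;\,R>r]\leq(1+r)q(r)/\alpha .
\end{equation}
Let $g(x)=1-\log x/(x-1)$, $g(1)=0$, and
$$
A=\frac2{r^2}\sum x_iy_ig(x_i)-\frac2n\sum x_ig(x_i).
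$$
There is a function $J$ on $\Omega$ with $0\leq J\leq r^2/2$ such that
\begin{equation}\label{eq:rep}
\Psi(r)=\E_rA+\Theta(r),\qquad \Theta(r)=\frac{2}{q(r)}\,\E[J-\E J;\,R>r].
\end{equation}
\end{lem}

\begin{proof}
Let $\phi(x)$ be either $x-1$ or $g(x)$. Put
$\zeta_i=x_i(\phi(x_i)-\bar\phi)$, where $\bar\phi=\sum x_j\phi(x_j)/\sum x_j$.
Then $\sum\zeta_i=0$ identically, so the divergence of $\zeta$ in $H$ may be
computed in $\mathbb R^n$. On $\Omega$ we obtain
$$
\zeta\cdot\nabla V=\sum y_i\phi(x_i),\qquad
\dv\zeta=-\sum y_i\phi(x_i)+\sum x_i\phi'(x_i)(1-x_i/n).
$$
The divergence theorem for $\zeta e^{-\beta V}$ on $\Omega\cap\{|y|>r\}$ gives
\begin{multline}\label{eq:stein}
\E\Big[\alpha\sum y_i\phi(x_i)-\sum x_i\phi'(x_i)(1-x_i/n);\,R>r\Big]\\
=q(r)\,\E_r\Big[r^{-2}\sum x_iy_i\phi(x_i)-\bar\phi\Big].
\end{multline}
Applied on the whole of $\Omega$, it shows that the integrand on the left has
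mean zero.

For $\phi(x)=x-1$ this integrand is $(\alpha+1/n)R^2-d$, and the right side is
at most $(1+r)q(r)$. This proves the formula for $\mu$ and (\ref{eq:N}).

For $\phi=g$ we have $\sum y_ig(x_i)=V$ and, with $y=x-1$,
\begin{align*}
xg'(x)&=\int_0^1\frac{1-u}{1+uy}\,du
=\frac12-\frac y6+y^2\int_0^1\frac{u^2(1-u)}{1+uy}\,du,\\
x^2g'(x)&=\frac12+\frac y3-y^2\int_0^1\frac{u(1-u)^2}{1+uy}\,du .
\end{align*}
So the integrand on the left of (\ref{eq:stein}) is $\alpha V-d/2-J$, where
$$
J=\sum y_i^2\int_0^1\frac{u(1-u)\,(u+(1-u)/n)}{1+uy_i}\,du .
$$
From $1+uy_i\geq1-u$ we get $0\leq J\leq r^2/2$. Hence
$\alpha\E V=d/2+\E J\leq d$. Substituting
$\alpha(V-\E V)=(\alpha V-d/2-J)+(J-\E J)$ in the definition of $\Psi$ gives
(\ref{eq:rep}).
\end{proof}

We can now expand $\Psi$ for small $r$. Put $\tau=\tau(\theta)=\sum\theta_i^3$,
so that $|\tau|\leq1$.

\begin{prop}\label{prop:small}
For $0<r\leq1/2$ we have $\Psi(r)=1+O(r+n/\beta)$ and
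\begin{equation}\label{eq:expansion}
\D\Psi(r)=\tfrac13\beta r^4\Var_r\tau+\tfrac13r\,\E_r\tau
+O(\beta r^5+nr^2+n^2/\beta).
\end{equation}
\end{prop}

\begin{proof}
Since $|y_i|\leq1/2$, power series in the $y_i$ give
$$
A=1+\tfrac13r\tau+O(r^2),\quad \D A=\tfrac13r\tau+O(r^2),\quad
U=r^2-r^3\tau+O(r^4).
$$
By (\ref{eq:diff}),
$\D\E_rA=\frac13r\E_r\tau+\frac13\beta r^4\Var_r\tau+O(r^2+\beta r^5)$.
It suffices to prove $\Theta=O(n/\beta)$, because then
$$
\D\Theta=-2(\E_rJ-\E J)+(\beta\E_rU-d)\Theta=O(nr^2+n^2/\beta).
$$

Let $T$ be the event $\{R>r\}$ if $r^2\geq\mu$, and $\{R<r\}$ otherwise. In both
cases $N(r)=\E[|R^2-\mu|;T]$, and $N(r)=O(q(r)/\beta)$ by (\ref{eq:N}). Since
$J-\E J$ has mean zero and $|J-\E J|\leq\max(R^2,\mu)/2$,
$$
q(r)|\Theta(r)|\leq N(r)+\mu\PP(T).
$$
As $\mu$ is of order $n/\beta$, it remains to check that $\PP(T)=O(q(r))$.

If $r^2\geq2\mu$, then $\PP(T)\leq N(r)/\mu=O(q(r))$. Let $r^2<2\mu$. For
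$|\log(r'/r)|\leq1/n$ we have $r'<0.7$, so $\E_{r'}U\leq4r'^2=O(\mu)$. Thus
$\D\log q=O(n)$ on this range, and $q(r')=O(q(r))$. The part of $T$ on which
$|\log(R/r)|\leq1/n$ therefore has probability $O(q(r)/n)$. On the rest of $T$
we have $|R^2-\mu|\geq\mu(1-e^{-2/n})\geq\mu/n$, so its probability is at most
$nN(r)/\mu=O(q(r))$.
\end{proof}

For larger $r$ we use the concentration of the conditional law near the
minimizers of $V$. The minimum itself, that is, the largest geometric mean
compatible with a given mean and variance, is known; see Rodin \cite{rodin}.
We need a quantitative form of this fact.

\begin{lem}\label{lem:var}
Put $\rho=\min(r,1)$, $L=\beta\rho^2/n^2$ and $\eta=L^{-1}\log^2L$. If
$\beta\geq\kappa n^4$ and $L\geq2$, then
$$
\beta\Var_rV=O(\eta\,\E_rV),\qquad \beta\Var_rU=O(\eta\,\E_rW).
$$
\end{lem}

\begin{proof}
Let $s=r/\bar r$, $a=1-s$ and $b=1+ds=n-da$. The point $y^*=(ds,-s,\dots,-s)$
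lies in $\Omega$, has norm $r$, and corresponds to $x^*=(b,a,\dots,a)$. In what
follows $y\in\Omega$ and $|y|=r$. Since $y\cdot y^*=nsy_1$,
\begin{equation}\label{eq:dist}
|y-y^*|^2=2(b-a)(b-x_1),\qquad b-a=ns\geq r .
\end{equation}
By symmetry $x_i\leq b$ for all $i$. If $\pi$ is a quadratic polynomial, then
$\sum\pi(x_i)=\sum\pi(x_i^*)$. In particular $\sum(x_i-a)(b-x_i)=0$, and so
$\underline x:=\min x_i\leq a$. From $x_i\leq1+r$ we get
$V\geq r^2/(2+2r)$ and $W\geq U\geq r^2/(1+r)$. If $a<1/2$, then also
$W\geq(1-\underline x)^2/\underline x^2\geq1/(4a^2)$. Therefore
\begin{equation}\label{eq:lower}
V\geq\rho^2/4,\qquad U\geq\rho^2/2,\qquad W\geq\rho^2/(8a^2).
\end{equation}

We first compare $U-U(y^*)$ with $\Delta=V-V(y^*)$. For $t\geq0$ let
$$
K_t(x)=\frac{(x-a)^2(b-x)}{(t+a)^2(t+b)(t+x)} .
$$
The difference $K_t(x)-1/(t+x)$ is a quadratic polynomial in $x$, and $K_t$
vanishes at $a$ and $b$. Hence
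$\sum K_t(x_i)=\sum(t+x_i)^{-1}-\sum(t+x_i^*)^{-1}$, which gives
\begin{equation}\label{eq:K}
U-U(y^*)=\sum K_0(x_i),\qquad \Delta=\sum\int_0^\infty K_t(x_i)\,dt .
\end{equation}
All terms are nonnegative, and $K_t(x_i)\geq K_0(x_i)(1+t/\underline x)^{-4}$.
Thus $U-U(y^*)\leq3\Delta/\underline x$. Keeping only the smallest coordinate,
we also find
$$
\Delta\geq\int_0^\infty\frac{(a-\underline x)^3\,dt}{(t+a)^3(t+\underline x)}
=\log\frac a{\underline x}-\Big(1-\frac{\underline x}a\Big)
-\frac12\Big(1-\frac{\underline x}a\Big)^2
\geq\log\frac a{\underline x}-\frac32 .
$$
Consequently
\begin{equation}\label{eq:UDelta}
0\leq U-U(y^*)\leq14\Delta e^{\Delta}/a .
\end{equation}

Next we estimate $\E_re^{\beta\Delta}$. Put $\delta=a\rho/L\leq a/2$. On the
spherical cap $|y-y^*|\leq\delta$ all $x_i$ are at least $a/2$, so the whole
cap lies in $\Omega$. The numbers $|x_i-a|$ and $b-x_i$ are at most
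$\min(b,2r)\leq2b\rho$, and $b-x_1\leq\delta^2/(2r)$ by (\ref{eq:dist}). Treating
$i=1$ and $i\geq2$ separately in (\ref{eq:K}), we get on this cap
$$
\Delta\leq\frac2{a^2b}\sum(x_i-a)^2(b-x_i)\leq\frac{8\rho\delta^2}{a^2},
\qquad
\beta\Delta\leq\frac{8\beta\rho^3}{L^2}=\frac{8n^3}{\sqrt{\beta L}}=O(n).
$$
Now take any $y\in\Omega$ of norm $r$ whose first coordinate is the largest.
Then $nx_1\geq\sum x_i^2\geq b^2$, so $n-x_1\leq2(n-b)=2da$. Comparing $x$ and
$x^*$ with $(n,0,\dots,0)$, we obtain $|y-y^*|\leq\ell:=\min(2r,6na)$. Thus $n$
caps of radius $\ell$ cover $\Omega\cap\{|y|=r\}$. By the volume bound for a
maximal $\delta$-separated set, each of them is covered by at most
$(1+2\ell/\delta)^d$ caps of radius $\delta$. It follows that
$$
\E_re^{\beta\Delta}
=\frac{\sigma(r\theta\in\Omega)}{\int_{r\theta\in\Omega}e^{-\beta\Delta}d\sigma}
\leq n(1+2\ell/\delta)^de^{O(n)} .
$$
If $r\leq1$, then $a\geq1/2$ and $\ell/\delta\leq4L$. If $r>1$, then
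$L\geq\kappa n^2$ and $\ell/\delta\leq6nL=O(L^{3/2})$. In both cases
$\E_re^{\beta\Delta}\leq e^B$, where $B=Cn\log L$ and $C$ is absolute.

By Markov's inequality $\PP_r(\beta\Delta>B+u)\leq e^{-u}$ for $u\geq0$. Also
$B/\beta=O(1)$, since $L\leq\beta/n^2$. Hence
$$
\beta\,\E_r[\Delta^2e^{2\Delta}]=O(B^2/\beta)=O(\eta\rho^2).
$$
Together with (\ref{eq:lower}) and (\ref{eq:UDelta}) this proves both bounds.
\end{proof}

\begin{prop}\label{prop:large}
There is an absolute constant $M$ such that (\ref{eq:crit}) holds whenever
$\beta\geq\kappa n^4$ and $\beta\min(r,1)^2\geq Mn^2$.
\end{prop}

\begin{proof}
We keep the notation of Lemma \ref{lem:var}, so $L\geq M$. Put $m=\E_rV$,
$k=\E_rU$, $w=\E_rW$ and
$$
m_0=m-\E V,\qquad k_0=k-(d+2)/\beta,\qquad \varphi=m_0/(r^2k_0).
$$
By Lemma \ref{lem:parts} and (\ref{eq:lower}), the ratios $m_0/m$ and $k_0/k$
are $1+O(\eta)$. In particular they are positive if $M$ is large. Since
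$\D(r^2q)=-\beta k_0r^2q$ and $q(\bar r)=0$,
$$
\frac{\Psi(r)}{r^2}=\frac{2\alpha}{\beta}\cdot
\frac{\int_r^{\bar r}\varphi(t)\,k_0(t)\,t\,q(t)\,dt}
{\int_r^{\bar r}k_0(t)\,t\,q(t)\,dt}.
$$
The hypothesis persists when $r$ increases. So it is enough to prove
$\D\log\varphi\leq0$ under this hypothesis: the weighted average above is then
nonincreasing in $r$, which is (\ref{eq:crit}).

Jensen's inequality gives
$$
y_i-\log x_i=y_i^2\int_0^1\frac{u\,du}{1+uy_i}\geq\frac{3y_i^2}{2(1+2x_i)} .
$$
By the Cauchy--Schwarz inequality,
$U^2\leq\frac23V\sum y_i^2(1+2x_i)/x_i^2=\frac23V(U+W)$, and by a second
application $k^2\leq\frac23m(k+w)$. With $\omega=w/k\geq1$ this reads
$k/m\leq\frac23(1+\omega)$. Lemma \ref{lem:var} now gives
$$
\frac{\beta|\Cov_r(V,U)|}{m}=O\big(\eta\sqrt{w/m}\,\big)=O(\eta\omega),\qquad
\frac{\beta\Var_rU}{k}=O(\eta\omega).
$$
Therefore, by (\ref{eq:diff}),
\begin{align*}
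\D\log\varphi&=\frac{k-\beta\Cov_r(V,U)}{m_0}-2-\frac{w-\beta\Var_rU}{k_0}\\
&=\frac km-2-\omega+O(\eta\omega)\leq-\frac43-\frac\omega3+O(\eta\omega).
\end{align*}
This is negative if $M$ is large enough.
\end{proof}

It remains to find how large the first term of (\ref{eq:expansion}) can be.

\begin{lem}\label{lem:transition}
Consider a sequence of pairs $(n,\beta)$ with $n\to\infty$ and
$\beta/n\to\infty$. For any radii $r$ such that $h=\beta r^3/(3n)$ stays
bounded,
\begin{equation}\label{eq:peak}
\tfrac13\beta r^4\Var_r\tau\leq(2+o(1))\,(\kappa n^4/\beta)^{1/3}.
\end{equation}
The radii can be chosen so that $h$ has a positive finite limit and
(\ref{eq:peak}) is an equality.
\end{lem}

\begin{proof}
Let $I(t)=-\frac12\log(1-|t|^{2/3})$. We claim that
\begin{equation}\label{eq:ldp}
n^{-1}\log\sigma(\tau\geq t)\to-I(t),\qquad 0<t<1 .
\end{equation}
Fix $0<\gamma<t$ and an integer $j\geq\gamma^{-2}$. Apart from the $j$
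coordinates of largest modulus, all $|\theta_i|$ are at most $\gamma$, and these
contribute at most $\gamma$ to $\tau$. So $\tau\geq t$ implies that the squares
of some $j$ coordinates sum to at least $(t-\gamma)^{2/3}$. For fixed indices
this sum is at most the squared norm of the projection of $\theta$ on a
$j$-dimensional subspace of $H$, which has the beta law
$\mathcal B(j/2,(d-j)/2)$. Hence
$\sigma(\tau\geq t)\leq n^je^{-nI(t-\gamma)+o(n)}$.

For the lower bound write $\theta=\xi\theta^*+\theta'$, where
$\theta^*=(d,-1,\dots,-1)/\bar r$ and $\theta'\perp\theta^*$. Then $\theta'_1=0$
and $\tau=\xi^3+\sum\theta_i'^3+O(1/n)$. Given $\xi$, the vector $\theta'$ is
symmetric, and $\xi$ has density proportional to $(1-\xi^2)^{(d-3)/2}$. Thus,
for $\gamma<1-t$ and large $n$,
$$
\sigma(\tau\geq t)\geq\tfrac12\sigma(\xi^3\geq t+\gamma)
=e^{-nI(t+\gamma)+o(n)} .
$$
Letting $\gamma\to0$ proves (\ref{eq:ldp}).

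The law of $\tau$ under $\sigma$ is symmetric, and $I$ is continuous and strictly
increasing on $[0,1)$. So (\ref{eq:ldp}) is a large deviation principle on
$[-1,1]$ with rate function $I$. Since $r\to0$, the law of $\theta$ given $R=r$
has $\sigma$-density proportional to $\exp(nh\tau+O(\beta r^4))$, where
$\beta r^4=3nhr=o(n)$. By Varadhan's lemma \cite[Section 4.3]{dz}, along any
subsequence with $h\to h_\infty$ the conditional law of $\tau$ concentrates on
the maximizers of $h_\infty t-I(t)$.

Let $h_0=\min_{0<t<1}I(t)/t$; the ratio tends to infinity at both ends. For
$z=t^{2/3}$ the equation $tI'(t)=I(t)$ becomes $2z+3(1-z)\log(1-z)=0$. Its left
side is strictly convex, vanishes at $0$ with slope $-1$, and tends to $2$ at
$1$. So the root $z_0$ is indeed unique, the minimum is attained only at
$t_0=z_0^{3/2}$, and
$$
h_0t_0=\frac{z_0}{3(1-z_0)},\qquad \kappa=\frac{3h_0^4t_0^6}{512}.
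$$
If $h_\infty<h_0$, the only maximizer is $0$. If $h_\infty=h_0$, the maximizers
are $0$ and $t_0$. If $h_\infty>h_0$, every maximizer is at least $t_0$, and
there is only one, because $I'(t)=1/(3t^{1/3}(1-t^{2/3}))$ first decreases and
then increases. Hence $\Var_r\tau\to0$ unless $h_\infty=h_0$, in which case
$\limsup\Var_r\tau\leq t_0^2/4$. Now (\ref{eq:peak}) follows from
$$
\tfrac13\beta r^4=(3h^4n^4/\beta)^{1/3},\qquad
(3h_0^4)^{1/3}\,t_0^2/4=2\kappa^{1/3}.
$$

Finally, $\E_r\tau\to0$ for $h=h_0/2$, and $\lim\E_r\tau\geq t_0$ for $h=2h_0$.
By continuity, for large $n$ we can choose $h$ between these values with
$\E_r\tau=t_0/2$. The description of the maximizers forces $h\to h_0$, and the
law of $\tau$ tends to the uniform law on $\{0,t_0\}$. For this choice
$\Var_r\tau\to t_0^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use Lemma \ref{lem:crit}. In parts (1) and (2) we may assume
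$\beta\geq\max(\kappa n^4,4Mn^2)$. By Proposition \ref{prop:large}, inequality
(\ref{eq:crit}) then needs to be checked only for
\begin{equation}\label{eq:rest}
r^2<Mn^2/\beta\leq1/4 .
\end{equation}
For these radii Proposition \ref{prop:small} applies, with
$\beta r^4\leq M^2n^4/\beta$ and $nr^2\leq Mn^3/\beta$.

(1) The quantities $r$, $\beta r^4$, $nr^2$ and $n^2/\beta$ tend to zero with
$n^4/\beta$, uniformly in $n$. So if $\alpha\geq C_0n^4$ with $C_0$ large enough,
then $\Psi\geq1/2$ and $\D\Psi\leq1$.

(2) Take any sequence of triples $(n,\alpha,r)$ with $n\to\infty$,
$\alpha\geq(1+\varepsilon)\kappa n^4$ and (\ref{eq:rest}). Then $r=O(1/n)$,
$h$ is bounded, $\Psi\to1$, and all terms of (\ref{eq:expansion}) but the first
tend to zero. Lemma \ref{lem:transition} gives
$\limsup\D\Psi\leq2(1+\varepsilon)^{-1/3}<2$. Since the sequence was arbitrary,
(\ref{eq:crit}) holds for all such $\alpha$ and $r$ once $n$ is large.

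(3) Suppose that no such $C_\varepsilon$ exists. Then there is a sequence of
pairs $(n,\alpha)$ with $\alpha/n\to\infty$ and
$\alpha\leq(1-\varepsilon)\kappa n^4$ for which (\ref{eq:crit}) holds at every
$r$. Necessarily $n\to\infty$. Take the radii giving equality in Lemma
\ref{lem:transition}. Then $r^3$ is of order $n/\beta$, so $r\to0$ and
$\Psi\to1$. The first term of (\ref{eq:expansion}) is of order $nr$, and the
others are $O(r+nr^2)=o(nr)$. Therefore
$\liminf\D\Psi\geq2(1-\varepsilon)^{-1/3}>2$, a contradiction.
\end{proof}

We turn to shapes below the range of Theorem \ref{thm:main}. The first part of
the next theorem proves the numerical observation in \cite[Remark 1]{nowak} and
extends it to all $n\geq3$. The second shows that no fixed pair of shapes stays
ordered as $n$ grows.

\begin{thm}\label{thm:fail}
Let $0<\alpha_1<\alpha_2$. The relation
$\hat\alpha_1\leq_{\textup{disp}}\hat\alpha_2$ fails in each of the following
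cases:
\begin{enumerate}
\item $n\geq3$ and $\alpha_2<1/(2n-4)$;
\item $n$ is sufficiently large, depending on $\alpha_1$ and $\alpha_2$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Let $D_i=X_i/\sum X_j$ and $G=\sum D_i^2$, so that $\hat\alpha=1/(nG-1)$ and
$G\leq\max D_i\leq\sqrt G$. The values $G=1$ and $G=1/2$ correspond to
$t_1=1/(n-1)$ and $t_2=2/(n-2)$. The function $F_\alpha$ vanishes at $t_1$ and is
continuous and strictly increasing on $[t_1,\infty)$. We need three more of its
properties, for fixed $n$ and $\alpha$.

First, $F_\alpha$ is locally Lipschitz on $(t_1,t_2)$. Indeed, if
$1/2+\gamma\leq G\leq1-\gamma$, then some $D_i$, say $D_1$, lies in
$[1/2+\gamma,\sqrt{1-\gamma}]$. We have $G=D_1^2+(1-D_1)^2G'$, where $G'\leq1$ is
independent of $D_1$. On that interval the density of $D_1$ is bounded and
$\partial G/\partial D_1\geq4\gamma$.

Second, $F_\alpha(t_1+\gamma)$ is of exact order $\gamma^{(n-1)\alpha}$ as
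$\gamma\to0$. This holds because $1-\max D_i\leq1-G\leq2(1-\max D_i)$ and $1-D_1$
has the law $\mathcal B((n-1)\alpha,\alpha)$.

Third, $u=D_3+\dots+D_n$ and $v=D_1/(D_1+D_2)$ are independent, with laws
$\mathcal B((n-2)\alpha,2\alpha)$ and $\mathcal B(\alpha,\alpha)$, and
$|G-1/2|\leq2u+2(v-1/2)^2$. So for some $c>0$ and all small $\gamma>0$,
\begin{equation}\label{eq:spike}
F_\alpha(t_2+\gamma)-F_\alpha(t_2-\gamma)\geq c\,\gamma^{(n-2)\alpha+1/2}.
\end{equation}

Suppose that the order holds, and put $\psi=Q_{\alpha_1}\circ F_{\alpha_2}$. Both
$\psi(t)$ and $t-\psi(t)$ are nondecreasing, and $\psi(t_1+)=t_1$. Thus $\psi$ is
Lipschitz and $\psi(t)\leq t$. If $\psi(t_2)=t_2$, then
$F_{\alpha_1}=F_{\alpha_2}$ on $[t_1,t_2]$, contrary to the second property. Hence
$\psi(t_2)\in(t_1,t_2)$, and $F_{\alpha_2}=F_{\alpha_1}\circ\psi$ is Lipschitz near
$t_2$. This contradicts (\ref{eq:spike}), as $(n-2)\alpha_2+1/2<1$.

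(2) We use a special case of Theorem 3 of Brosset, Klein, Lagnoux and Petit
\cite{bklp}. If $Z_i$ are independent, identically distributed and centered,
with $\E|Z_1|^3<\infty$ and $\log\PP(Z_1\geq z)\sim-\sqrt z$ as $z\to\infty$, then
for $t>0$
$$
n^{-1/3}\log\PP(\bar Z\geq tn^{-1/3})\to
-\min_{0\leq u\leq1}\Big\{\sqrt{t(1-u)}+\frac{t^2u^2}{2\Var Z_1}\Big\}.
$$
Fix $\alpha$ and take $Z_i=(X_i-\alpha)^2-2(X_i-\alpha)-\alpha$, which has variance
$2\alpha(\alpha+1)$. Denote the above minimum by $\Lambda_\alpha(t)$. It is a
continuous increasing bijection of $(0,\infty)$, with inverse
$$
\Lambda_\alpha^{-1}(v)=\max_{0\leq u\leq v}
\Big\{(v-u)^2+2\sqrt{\alpha(\alpha+1)u}\Big\}.
$$
We have the identity
$$
\frac1{\hat\alpha}-\frac1\alpha
=\frac{\bar Z-(1+1/\alpha)(\bar X-\alpha)^2}{\bar X^2},
$$
and Chernoff's bound gives $\PP(|\bar X-\alpha|>n^{-1/4})\leq2e^{-c\sqrt n}$ for
some $c>0$. Therefore
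$n^{-1/3}\log F_\alpha(\alpha-tn^{-1/3})\to-\Lambda_\alpha(t)$. Putting
$p_v=\exp(-vn^{1/3})$ and
$\chi=\Lambda_{\alpha_2}^{-1}-\Lambda_{\alpha_1}^{-1}$, we obtain for each $v>0$
$$
Q_{\alpha_2}(p_v)-Q_{\alpha_1}(p_v)=\alpha_2-\alpha_1-(\chi(v)+o(1))n^{-1/3}.
$$
The maximum defining $\Lambda_\alpha^{-1}(v)$ is attained at a positive $u$, so
$\chi(1)>0$. From $(v-u)^2\leq v^2-uv$ we get
$v^2\leq\Lambda_\alpha^{-1}(v)\leq v^2+\alpha(\alpha+1)/v$, so $\chi(v)\to0$ as
$v\to\infty$. Choose $v>1$ with $\chi(v)<\chi(1)$. For large $n$ the difference
$Q_{\alpha_2}-Q_{\alpha_1}$ is larger at $p_v$ than at $p_1$, although $p_v<p_1$.
\end{proof}

Let $\alpha_n^*$ be the infimum of those $c>0$ for which $\hat\alpha$ is
dispersively increasing on $[c,\infty)$. Theorem \ref{thm:nowak} says that
$\alpha_2^*=0$. Theorems \ref{thm:main} and \ref{thm:fail} give the following.

\begin{cor}
For every $n\geq3$ we have $1/(2n-4)\leq\alpha_n^*\leq C_0n^4$, and
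$$
\lim_{n\to\infty}\alpha_n^*/n^4=\kappa .
$$
In particular, $\hat\alpha$ is dispersively increasing on $(0,\infty)$ if and
only if $n=2$.
\end{cor}

\begin{rem}
We have not computed a numerical value of $C_0$, and the argument does not give
the exact value of $\alpha_n^*$ for any particular $n\geq3$.
\end{rem}

We end with the star order. Nowak \cite{nowak} found that $\hat\alpha$ is star
increasing for $n=2$, and that for $n=3$ this order fails between the shapes $1$
and $2$. Unlike the dispersive order, it is not restored by taking $\alpha$
large.

\begin{prop}
For every $n\geq3$ there is $c_n$ such that $\hat\alpha$ is star increasing on no
subinterval of $[c_n,\infty)$.
\end{prop}

\begin{proof}
Fix $n$, take $r=\beta^{-1/3}$ and let $\beta\to\infty$. The error in
(\ref{eq:expansion}) is $o(r)$, so $\D\Psi(r)\geq\frac13r(\E_r\tau+o(1))$. The law
of $\theta$ given $R=r$ tends to the law with $\sigma$-density proportional to
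$e^{\tau/3}$. Under $\sigma$ the variable $\tau$ is symmetric, and it is not
identically zero because $\tau(\theta^*)=(n-2)/\bar r$. Hence $\E_r\tau$ has a
positive limit. Thus $\D\Psi(r)>0$ for all large $\alpha$, and Lemma
\ref{lem:crit} completes the proof.
\end{proof}

\end{document}
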